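\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{mtsc}{Modified TSC algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathrm P}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\I}{\mathcal I}
\newcommand{\cP}{\mathcal P}
\newcommand{\US}[1]{\mathbb S^{#1-1}}
\newcommand{\aff}{\mathrm{aff}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\vx}{\mathbf x}
\newcommand{\va}{\mathbf a}
\newcommand{\vz}{\mathbf z}
\newcommand{\mU}{\mathbf U}
\newcommand{\eps}{\varepsilon}

\title{Sharp affinity and dimension conditions for\\ thresholding-based subspace clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subspace clustering asks for the partition of a data set according to the unknown linear subspaces that its points come from. Heckel, Agustsson, and B\"olcskei showed that their modified thresholding-based subspace clustering (TSC) algorithm makes no error on $N$ random points if the subspace affinities are at most $1/(15\log N)$ and each subspace, of dimension $d$ and with $n\geq 6d$ points, satisfies $d\geq c_2(d)\log n$. We improve both conditions, for the same algorithm and data model. The dimension condition becomes $d\geq C\sqrt{\log n}$ with a numerical constant $C$, and this order is necessary. The affinities may be constant. For any fixed number of subspaces and any fixed ratio $n/d>1$, we determine the exact worst-case affinity threshold as $d\to\infty$. It is about $0.76$ for two subspaces with $n=6d$, and it tends to one as $n/d$ grows. At such affinities the algorithm selects many false neighbors, but its least-squares step gives all of them weight zero.
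\end{abstract}

\section{Introduction}

Consider a set $\X=\X_1\cup\dots\cup\X_L$ of $N$ unit vectors in $\R^m$, where $\X_\ell$ consists of $n_\ell$ points from a $d_\ell$-dimensional subspace $S_\ell$. Only $\X$ is observed. The task of recovering the sets $\X_\ell$, without knowledge of $L$ or of the subspaces, is called subspace clustering.

Many algorithms for this task build a sparse graph on $\X$ and pass it to spectral clustering \cite{lux}. Sparse subspace clustering (SSC) \cite{ssc} obtains the graph by $\ell_1$-minimization. Thresholding-based subspace clustering (TSC) \cite{hb} joins each point to a fixed number of nearest neighbors. The modified TSC algorithm of Heckel, Agustsson, and B\"olcskei \cite{hab} adds neighbors until they span the point, and weights them by least squares.

When the subspaces may intersect, the guarantees for SSC \cite{sc,wws}, TSC \cite{hab,hb}, greedy subspace clustering \cite{pcs}, and ensembles of $K$-subspaces \cite{ekss} need affinities that vanish as $N$ grows; see \cite[Table~1]{kss}. Li and Gu \cite{lg} allow two subspaces of affinity close to one, and bound the fraction of misclassified points. Wang, Liu, So, and Balzano \cite{kss} obtain zero error for the $K$-subspaces method at constant affinities of at most $1/2$, with $L$ known and $d_\ell\gtrsim\log^3N$.

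The analysis in \cite{hab} has two parts: all selected neighbors of a point lie in its own subspace, and the nearest neighbor graph of each $\X_\ell$ is connected. The first property is much stronger than what the algorithm needs. The second is established in \cite{hb} for a number of neighbors that is logarithmic in $n_\ell$ but exponential in $d_\ell$, whereas modified TSC uses only $d_\ell$ neighbors from $\X_\ell$.

\paragraph*{Contributions:}
We characterize when the false neighbors of a point receive weight zero. This gives a non-asymptotic guarantee that contains the main theorem of \cite{hab} (Theorem~\ref{thm:main}), and the exact affinity threshold of modified TSC (Theorem~\ref{thm:sharp}). We also show that the $d$-nearest neighbor graph of $n$ random points on $\US d$ is connected for $d\geq C\sqrt{\log n}$, and that modified TSC fails below this order (Theorem~\ref{thm:dim}).

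You, Robinson, and Vidal \cite[Theorem~1]{yrv} observed that points wrongly selected by orthogonal matching pursuit get coefficient zero if the subspaces are independent. General position arguments also underlie $\ell_0$-SSC \cite{l0}. We carry this cancellation over to dependent and intersecting subspaces by counting false neighbors. The closest connectivity result that we know of is due to Hu \cite{hu}. It concerns the spherical graph with a fixed connection radius, which becomes connected at mean degree $\log n$, uniformly in the dimension. We work far below that degree and need a different argument.

\paragraph*{Notation:}
We write $[N]=\{1,\dots,N\}$, $x\wedge y=\min\{x,y\}$, $d_{\min}=\min_\ell d_\ell$, and $d_{\max}=\max_\ell d_\ell$. Logarithms are natural. The Moore--Penrose inverse, spectral norm, and Frobenius norm of $\mathbf M$ are $\mathbf M^\dagger$, $\|\mathbf M\|_{2\to2}$, and $\|\mathbf M\|_F$. The unit sphere of $\R^d$ is $\US d$. For a standard Gaussian $\xi$, we set $Q(t)=\PP[|\xi|\geq t]$. Nearest neighbors always refer to the pseudo-distance $\arccos|\ip{\vx}{\vx'}|$. The $q$-nearest neighbor graph joins two points if either is among the $q$ nearest neighbors of the other. The letter $c$ denotes a positive numerical constant whose value may change.

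\section{The modified TSC algorithm}

We recall the algorithm of \cite{hab} with residual tolerance $\tau=0$, the value analyzed there.

\begin{mtsc}
The input is $\X=\{\vx_1,\dots,\vx_N\}$.

{\bf Step 1:} For each $j$, list the points $\vx_i$, $i\neq j$, by decreasing $|\ip{\vx_j}{\vx_i}|$. Let the columns of $\mathbf X_j$ be the shortest initial segment of this list whose span contains $\vx_j$.

{\bf Step 2:} Let $\vz_j\in\R^N$ hold the absolute values of the entries of $\mathbf X_j^\dagger\vx_j$ at the positions of these points, and zeros elsewhere. Put $\mathbf Z=[\vz_1,\dots,\vz_N]$ and $\mathbf A=\mathbf Z+\mathbf Z^T$.

{\bf Step 3:} Let $\hat L$ be the nullity of the normalized Laplacian of the graph $G$ with adjacency matrix $\mathbf A$.

{\bf Step 4:} Split $G$ into $\hat L$ parts by normalized spectral clustering.
\end{mtsc}

Steps 3 and 4 return the connected components of $G$ \cite[Prop.~4; Sec.~7]{lux}. The segmentation is therefore correct exactly when these components are the $\X_\ell$. We then say that modified TSC \emph{succeeds}.

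\section{Analytical performance results}

We use the semi-random model of \cite{sc,hab} throughout. The subspaces are deterministic, with orthonormal bases $\mU^{(\ell)}\in\R^{m\times d_\ell}$. The points of $\X_\ell$ are $\mU^{(\ell)}\va_j^{(\ell)}$, $j\in[n_\ell]$, where all $\va_j^{(\ell)}$ are independent and uniform on $\US{d_\ell}$. We assume $L\geq2$ and $n_\ell>d_\ell\geq2$. The two usual notions of affinity are
\[
\aff(S_k,S_\ell)=\frac{\|{\mU^{(k)}}^T\mU^{(\ell)}\|_F}{\sqrt{d_k\wedge d_\ell}},\qquad
\aff_\infty(S_k,S_\ell)=\|{\mU^{(k)}}^T\mU^{(\ell)}\|_{2\to2}.
\]
They satisfy $\aff\leq\aff_\infty\leq 1\wedge(\sqrt{d_k\wedge d_\ell}\,\aff)$. Every dimension of $S_k\cap S_\ell$ contributes a singular value one, so
\begin{equation}\label{eq:inter}
\dim(S_k\cap S_\ell)\leq (d_k\wedge d_\ell)\,\aff(S_k,S_\ell)^2 .
\end{equation}
Our first result is stated in terms of
\[
\beta=\max_{k\neq\ell}\left(\aff(S_k,S_\ell)+3\,\aff_\infty(S_k,S_\ell)\sqrt{\frac{\Lambda}{d_k\wedge d_\ell}}\right),\qquad \Lambda=d_{\max}\wedge\log N .
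\]

\begin{theorem}\label{thm:main}
There is a numerical constant $C$ with the following property. Suppose that $\rho=\min_\ell n_\ell/d_\ell\geq6$ and that $d_\ell\geq C\sqrt{\log n_\ell}$ for all $\ell$. If
\begin{equation}\label{eq:cond}
\beta\leq\frac12\sqrt{\frac{\log\rho}{\log(N/d_{\min})}},
\end{equation}
then modified TSC succeeds with probability at least $1-2/N-\sum_{\ell}n_\ell^{-3}$.
\end{theorem}

Let $\alpha$ be the largest affinity. Since $\beta\leq4\alpha\sqrt{\log N}$, condition \eqref{eq:cond} holds whenever $\alpha\leq1/(6\log N)$. Theorem~\ref{thm:main} therefore contains \cite[Theorem~1]{hab}, which assumes $\rho\geq6$, $\alpha\leq1/(15\log N)$, and $d_\ell\geq c_2\log n_\ell$ with $c_2$ depending on the dimension. Removing that dependence matters: for the value $c_2=6(12\pi)^{d_{\max}-1}$ given in \cite[Theorem~1]{hb}, no $d_\ell$ meets the last assumption.

We also have $\beta\leq\alpha+3\sqrt{\log N/d_{\min}}$. If the subspaces have equal dimensions $d\gg\log N$ and equally many points, then \eqref{eq:cond} reads $\alpha+o(1)\leq\frac12\sqrt{\log\rho/\log(L\rho)}$, and the right-hand side depends only on $L$ and $\rho$.

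In this regime we can locate the threshold exactly. It balances two functions. For $\rho>1$, define $t_\rho$ by $Q(t_\rho)=1/\rho$, and set
\[
\phi_\rho(\alpha)=\rho\,Q(t_\rho/\alpha),\qquad
g_L(\alpha)=\inf\frac{\dim(V_0+\dots+V_J)-d}{Jd}.
\]
The infimum is over $1\leq J\leq L-1$, $d\geq1$, and all $d$-dimensional subspaces $V_0,\dots,V_J$ of a Euclidean space with pairwise affinities at most $\alpha$. A subspace at affinity $\alpha$ supplies about $\phi_\rho(\alpha)d$ false neighbors to a point, and Step 2 can cancel $g_L(\alpha)d$ false neighbors per subspace. The function $\phi_\rho$ is strictly increasing and $g_L$ is nonincreasing. Put
\[
\alpha^*(L,\rho)=\sup\{\alpha\in(0,1)\colon\phi_\rho(\alpha)<g_L(\alpha)\}.
\]

\begin{theorem}\label{thm:sharp}
Fix $L\geq2$, $\rho>1$, and $\alpha\in(0,1)$. Let $d_\ell=d$ and $n_\ell=n$ for all $\ell$, and let $d\to\infty$.
\begin{itemize}
\item[(a)] If $\alpha<\alpha^*(L,\rho)$, $n\geq\rho d$, and $\log n=o(d)$, then the probability that modified TSC succeeds tends to one, uniformly over all subspaces with pairwise affinities at most $\alpha$.
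\item[(b)] If $\alpha>\alpha^*(L,\rho)$ and $n/d\to\rho$, then there are subspaces with pairwise affinities at most $\alpha$, in suitable ambient dimensions, for which this probability tends to zero.
\item[(c)] We have $g_2(\alpha)=1-\alpha^2$, and for every $L$
\begin{equation}\label{eq:g}
\frac{1-\alpha^2}{1+(L-1)\alpha^2}\leq g_L(\alpha)\leq1-\alpha^2 .
\end{equation}
The lower bound is an equality if $L\geq5$ and $1\leq(L-1)\alpha^2\leq L-3$.
\end{itemize}
\end{theorem}

As $\rho\to\infty$, we have $\phi_\rho(\alpha)=Q(t_\rho/\alpha)/Q(t_\rho)\to0$, so \eqref{eq:g} gives $\alpha^*\to1$. Thus, for every fixed $L$ and every fixed affinity below one, a constant number of points per dimension yields zero clustering error. Compared with \cite{kss}, the affinity may exceed $1/2$, the dimension need only satisfy $d\gg\log N$, and $L$ is not an input. For fixed $\rho$ and $L\to\infty$, part (c) gives $\alpha^*\sim t_\rho/\sqrt{2\log L}$. The threshold is that of modified TSC and is not an information-theoretic limit. Like \cite[Theorem~1]{hab}, our results concern noiseless data.

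The dimension condition in Theorem~\ref{thm:main} is optimal up to the value of $C$.

\begin{theorem}\label{thm:dim}
If, for some $\ell$, we have $n_\ell\to\infty$ and $2\leq d_\ell\leq\frac1{11}\sqrt{\log n_\ell}$, then the probability that modified TSC succeeds tends to zero, whatever the positions of the subspaces.
\end{theorem}

In \cite{hab}, logarithmically many neighbors are described as order-wise necessary. Theorems~\ref{thm:main} and~\ref{thm:dim} show that this does not hold for modified TSC, where the dimension grows with the number of neighbors. The correct order is $\sqrt{\log n_\ell}$.

\section{Proofs}

We first treat false connections and then state two lemmas on connectivity. The theorems follow in Section~\ref{sec:thms}. The connectivity lemmas are proved in Sections~\ref{sec:conn} and~\ref{sec:disc}.

\subsection{False connections}

For $\vx_j\in\X_\ell$, let $\I_j$ be the set of its $d_\ell$ nearest neighbors within $\X_\ell$. Let $\F_j$ be the set of points outside $\X_\ell$ that precede the last point of $\I_j$ in the list of Step 1. These are the \emph{false neighbors} of $\vx_j$.

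\begin{lemma}\label{lem:cancel}
With probability one, the following holds for all $\ell$ and all $\vx_j\in\X_\ell$.
\begin{itemize}
\item[(i)] If $\spn\F_j\cap S_\ell=\{0\}$, then the nonzero entries of $\vz_j$ correspond exactly to $\I_j$.
\item[(ii)] Otherwise, $\vz_j$ has a nonzero entry that corresponds to a point outside $\X_\ell$.
\item[(iii)] Case (i) occurs if, for all nonempty $\mathcal J\subseteq[L]\setminus\{\ell\}$,
\begin{equation}\label{eq:rado}
\sum_{k\in\mathcal J}|\F_j\cap\X_k|\leq\dim\Big(S_\ell+\sum_{k\in\mathcal J}S_k\Big)-d_\ell .
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
There are finitely many index sets. A property that holds almost surely for each fixed index set therefore also holds for sets that depend on the data. In particular, any $d_\ell$ points of $\X_\ell$ form a basis of $S_\ell$, and $\vx_j$ is not spanned by fewer than $d_\ell$ other points of $\X_\ell$.

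(i) If $\vx_j=\mathbf u+\mathbf v$ with $\mathbf u\in\spn\I_j$ and $\mathbf v\in\spn\F_j$, then $\mathbf v\in S_\ell$, so $\mathbf v=0$. Hence the coefficients on $\I_j$ are unique and all nonzero, and Step 1 selects exactly $\I_j\cup\F_j$. The solution of minimum norm vanishes on $\F_j$.

(ii) Condition on a fixed set of points outside $\X_\ell$ whose span contains a nonzero $\mathbf v\in S_\ell$. Almost surely, $\mathbf v$ and any $d_\ell-1$ points of $\X_\ell$ span $S_\ell$. So Step 1 stops before it reaches the last point of $\I_j$. The selected points of $\X_\ell$ do not span $\vx_j$, and the representation must use a false neighbor.

(iii) Rado's theorem \cite{rado} states that one can choose linearly independent vectors $\mathbf v_i\in W_i$ from subspaces $W_1,\dots,W_f$ if and only if $\dim\sum_{i\in I}W_i\geq|I|$ for all $I\subseteq[f]$. Fix an index set outside $\X_\ell$ whose counts satisfy \eqref{eq:rado}. Apply the theorem in $\R^m/S_\ell$, with one copy of $(S_k+S_\ell)/S_\ell$ for each index that belongs to $\X_k$. It shows that some maximal minor of the corresponding points, taken modulo $S_\ell$, is a nonzero multilinear function of their coefficient vectors. Such a function is almost surely nonzero. The points are then linearly independent modulo $S_\ell$, and their span meets $S_\ell$ trivially.
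\end{proof}

To count false neighbors, let $\psi_d(\theta)=\PP[|a_1|\geq\theta]$ for $\va$ uniform on $\US d$, and let $w(\theta)=-\log(1-\theta^2)$.

\begin{lemma}\label{lem:cap}
For $d\geq3$ and $0\leq\theta\leq\theta'<1$,
\begin{gather}
Q\big(\sqrt{(d-1)w(\theta)}\big)\leq\psi_d(\theta)\leq Q\big(\sqrt{(d-2)w(\theta)}\big),\label{eq:gauss}\\
\psi_d(\theta')\leq\psi_d(\theta)\Big(\frac{1-\theta'^2}{1-\theta^2}\Big)^{(d-1)/2}.\label{eq:ratio}
\end{gather}
\end{lemma}

\begin{proof}
Since $1-a_1^2$ has the $\mathrm{Beta}(\frac{d-1}2,\frac12)$ distribution, the density of $w(|a_1|)$ at $s>0$ is proportional to $e^{-(d-1)s/2}(1-e^{-s})^{-1/2}$. The second factor is decreasing, which gives \eqref{eq:ratio}. The ratio of this density to that of $\xi^2/(d-1)$ is proportional to $\sqrt{s/(1-e^{-s})}$, which is increasing. Its ratio to the density of $\xi^2/(d-2)$ is proportional to $\sqrt{s/(e^s-1)}$, which is decreasing. Monotone likelihood ratios imply stochastic ordering, and \eqref{eq:gauss} follows.
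\end{proof}

\begin{lemma}\label{lem:count}
Let $d_{\min}\geq100$, $t>0$, and $\vx_j\in\X_\ell$. Define $\theta$ by $(d_\ell-1)w(\theta)=t^2$, and let $M_k$ be the number of $\vx\in\X_k\setminus\{\vx_j\}$ with $|\ip{\vx}{\vx_j}|\geq\theta$. Given $\vx_j$, the $M_k$ are independent binomial variables. The success probability of $M_\ell$ is at least $Q(t)$. Outside a set of $\vx_j$ of probability at most $N^{-2}$, the success probability of every $M_k$, $k\neq\ell$, is at most $Q(t/\beta)$. Finally, $M_\ell\geq d_\ell$ implies $|\F_j\cap\X_k|\leq M_k$ for all $k\neq\ell$.
\end{lemma}

\begin{proof}
In view of \eqref{eq:gauss}, only the bound $Q(t/\beta)$ needs an argument. Put $\mathbf M={\mU^{(k)}}^T\mU^{(\ell)}$ and $b=\|{\mU^{(k)}}^T\vx_j\|_2\leq1$. A $1$-Lipschitz function on $\US d$ exceeds its mean by more than $s$ with probability at most $e^{-(d-2)s^2/2}$ \cite[Ch.~2]{ledoux}. Hence, with probability at least $1-N^{-3}$,
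\[
b\leq\frac{\|\mathbf M\|_F}{\sqrt{d_\ell}}+\|\mathbf M\|_{2\to2}\sqrt{\frac{6\Lambda}{d_\ell-2}} .
\]
(If $\Lambda=d_{\max}$, this always holds, because $b\leq\|\mathbf M\|_{2\to2}$.) Since $d_{\min}\geq100$, it follows that
\[
b\sqrt{\frac{d_\ell-1}{d_k-2}}\leq\Big(1+\frac2{d_k}\Big)\aff(S_k,S_\ell)+2.5\,\aff_\infty(S_k,S_\ell)\sqrt{\frac\Lambda{d_k}}\leq\beta .
\]
The success probability of $M_k$ is zero if $b\leq\theta$, and is $\psi_{d_k}(\theta/b)$ otherwise. Convexity of $-\log(1-s)$ gives $w(\theta/b)\geq w(\theta)/b^2$. Now apply \eqref{eq:gauss} and take a union bound over $k$.
\end{proof}

\subsection{Connectivity and proofs of the theorems}\label{sec:thms}

Let $G(n,d,q)$ be the $q$-nearest neighbor graph of $n$ independent uniform points on $\US d$.

\begin{lemma}\label{lem:conn}
There is a numerical constant $C$ such that, if $n>q\geq1$ and $q\wedge d\geq C\sqrt{\log n}$, then $G(n,d,q)$ is connected with probability at least $1-n^{-4}$.
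\end{lemma}

\begin{lemma}\label{lem:disc}
As $n\to\infty$, the probability that $G(n,d,d)$ is connected tends to zero, uniformly over $2\leq d\leq\frac1{11}\sqrt{\log n}$.
\end{lemma}

By Lemma~\ref{lem:cancel}, almost surely modified TSC succeeds if and only if case (i) occurs for every point and the $d_\ell$-nearest neighbor graph of every $\X_\ell$ is connected. That graph is distributed as $G(n_\ell,d_\ell,d_\ell)$. Theorem~\ref{thm:dim} is thus immediate from Lemma~\ref{lem:disc}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By enlarging $C$, we may assume that all $d_\ell$ and $n_\ell$ exceed any given numerical constant. Apply Lemma~\ref{lem:count} to $\vx_j\in\X_\ell$ with $t=\sqrt{\log\rho}$.

The function $e^{t^2}Q(t)$ is increasing for $t\geq1$, because $-Q'(t)/Q(t)\leq t+1/t$. Thus $\rho Q(t)\geq6Q(\sqrt{\log6})>1.08$, and $\E M_\ell\geq1.05\,d_\ell$. Also $\E M_\ell\geq(n_\ell-1)Q(\sqrt{\log n_\ell})\geq n_\ell^{1/3}$. Chernoff's bound gives
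\[
\PP[M_\ell<d_\ell]\leq\exp(-cn_\ell^{1/3})\leq n_\ell^{-5}.
\]

Write $d=d_{\min}$, and note that $N/d\geq12$. By \eqref{eq:cond}, $Q(t/\beta)\leq e^{-t^2/(2\beta^2)}\leq(d/N)^2$. For $\vx_j$ outside the exceptional set, $\sum_{k\neq\ell}M_k$ therefore has conditional mean at most $d^2/N$. By Chernoff's bound, it exceeds $3d/4$ with probability at most
\[
\Big(\frac{4ed}{3N}\Big)^{3d/4}\leq\Big(\frac dN\Big)^{d/4}\leq\frac{d^2}{N^2}\,12^{2-d/4}\leq N^{-2}.
\]
Condition \eqref{eq:cond} bounds all affinities by $1/2$. By \eqref{eq:inter}, the right-hand side of \eqref{eq:rado} is then at least $3d/4$. So \eqref{eq:rado} fails for $\vx_j$ with probability at most $n_\ell^{-5}+2N^{-2}$. Summing over $j$ and using Lemma~\ref{lem:conn} bounds the failure probability by $2/N+\sum_\ell2n_\ell^{-4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(a) We have $\phi_\rho(\alpha)<g_L(\alpha)$. Choose $\eta>0$ so small that $\alpha'=\alpha+\eta<1$, that $Q(t_0)=(1+2\eta)/\rho$ has a solution $t_0>0$, and that $\rho Q(t_0/\alpha')<g_L(\alpha)$. For large $d$ we have $\beta\leq\alpha'$.

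Apply Lemma~\ref{lem:count} with $t$ defined by $(n-1)Q(t)=(1+\eta)d$. For large $d$, we have $nQ(t)\leq(1+2\eta)d$ and hence $t\geq t_0$. The hazard rate $-Q'/Q$ is increasing, so $Q(t/\alpha')/Q(t)$ is decreasing in $t$. Outside the exceptional set, the conditional mean of $M_k$, $k\neq\ell$, is therefore at most
\[
nQ(t/\alpha')\leq(1+2\eta)d\,\frac{Q(t_0/\alpha')}{Q(t_0)}=\rho Q(t_0/\alpha')\,d .
\]
By Chernoff's bound, $M_\ell\geq d$ and $M_k\leq g_L(\alpha)d$ for all $k\neq\ell$, except with probability $N^{-2}+e^{-\Omega(d)}$. Then \eqref{eq:rado} holds by the definition of $g_L$. Since $\log N=o(d)$, a union bound over $j$ and Lemma~\ref{lem:conn} finish the proof.

(b) Here $\phi_\rho(\alpha)>g_L(\alpha)$. Choose $V_0,\dots,V_J$, of dimension $d_0$ and pairwise affinities at most $\alpha$, and a number $\varphi$ such that
\[
\frac{\dim(V_0+\dots+V_J)-d_0}{Jd_0}<\varphi<\phi_\rho(\alpha)<1 .
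\]
Call a family of subspaces \emph{symmetric} if each of its permutations is induced by an orthogonal map. We \emph{symmetrize} the family by replacing $V_k$ with the orthogonal direct sum $\bigoplus_\pi V_{\pi(k)}$ over all permutations $\pi$ of the indices. This preserves the ratio above and averages the squared affinities. We may thus assume that the family is symmetric, with common affinity $\alpha_0\leq\alpha$.

Let $\nu=(\alpha^2-\alpha_0^2)/(1-\alpha_0^2)$. Index the subspaces by $0,\dots,L-1$. For $k\leq J$, let $S_k$ be the orthogonal direct sum of three parts: $\lfloor(1-\nu)d/d_0\rfloor$ copies of $V_k$; a space of dimension $\lfloor\nu d\rfloor$ shared by $S_0,\dots,S_J$; and at most $d_0+1$ private directions that bring the dimension to $d$. This family is symmetric. Its affinity is at most $\alpha$ and tends to $\alpha$. For large $d$,
\begin{equation}\label{eq:small}
\dim(S_0+\dots+S_J)<d+Jf,\qquad\text{where } f=\lceil\varphi d\rceil\leq d .
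\end{equation}
Take any remaining subspaces orthogonal to all others.

Let $F_k$ be the span of $f$ independent uniform unit vectors in $S_k$. The rank of a matrix formed from fixed vectors and such random vectors almost surely takes its largest possible value. So the event $S_0\cap(F_1+\dots+F_J)=\{0\}$ has probability zero or one. Suppose that it has probability one. By symmetry, every $F_k$ then meets the sum of the others trivially. Hence $S_0+F_1+\dots+F_J$ is a direct sum of dimension $d+Jf$, contrary to \eqref{eq:small}. It follows that, almost surely, every set containing $f$ points from each of $\X_1,\dots,\X_J$ has a span that meets $S_0$ nontrivially.

Fix one point $\vx_j\in\X_0$, and choose $t>t_\rho$ with $\rho Q(t/\alpha)>\varphi$. For $1\leq k\leq J$, the variable $\|{\mU^{(k)}}^T\vx_j\|_2^2$ has mean $\alpha^2+o(1)$ and variance $O(1/d)$. By \eqref{eq:gauss} and Chebyshev's inequality, the counts of Lemma~\ref{lem:count} satisfy
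\[
M_0/d\to\rho Q(t)<1,\qquad M_k/d\to\rho Q(t/\alpha)>\varphi
\]
in probability. If $M_0<d$, all points counted by $M_1,\dots,M_J$ belong to $\F_j$. Thus case (ii) of Lemma~\ref{lem:cancel} occurs with probability tending to one.

(c) The bound $g_2(\alpha)\geq1-\alpha^2$ follows from \eqref{eq:inter}. Two subspaces that share $\lfloor\alpha^2d\rfloor$ dimensions and are otherwise orthogonal show that $g_L(\alpha)\leq g_2(\alpha)\leq1-\alpha^2$.

The lower bound in \eqref{eq:g} is a form of the simplex bound \cite{chs}. Let $\mathbf S$ be the sum of the orthogonal projections onto $V_0,\dots,V_J$. Then
\begin{equation}\label{eq:welch}
\dim(V_0+\dots+V_J)\geq\frac{(\operatorname{tr}\mathbf S)^2}{\operatorname{tr}\mathbf S^2}\geq\frac{(J+1)d}{1+J\alpha^2}.
\end{equation}
So the ratio that defines $g_L$ is at least $(1-\alpha^2)/(1+J\alpha^2)$.

For equality, we write $\lambda\mathbf I$, where $\lambda=1+(L-1)\alpha^2$, as a sum of $L$ orthogonal projections. Such decompositions are known \cite{krs,tff}; we include a short construction. By monotonicity of $g_L$, it suffices to treat rational $\lambda\in[2,L-2)$. Let $\sigma$ be the fractional part of $\lambda$, and choose an even $m_0$ such that $m_0\sigma$ is an integer. With indices modulo $m_0$, let $c_i$ be the fractional part of $i\sigma$, and consider the unit vectors
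\[
\sqrt{(1+c_i)/2}\;\mathbf e_i\pm\sqrt{(1-c_i)/2}\;\mathbf e_{i+1}\in\R^{m_0}.
\]
Grouped by the sign and by the parity of $i$, they form four orthonormal systems. The four projections add up to the diagonal matrix with entries $2+c_i-c_{i-1}\in\{2+\sigma,1+\sigma\}$. A fifth, diagonal projection completes the sum to $(2+\sigma)\mathbf I$. Add $\lfloor\lambda\rfloor-2\leq L-5$ copies of $\mathbf I$, and zero projections if needed.

Symmetrizing the ranges gives $L$ subspaces of equal dimension and equal affinities whose projections still add up to $\lambda\mathbf I$. Multiplying this identity by one of the projections and taking traces shows that the affinity is $\alpha$. Both inequalities in \eqref{eq:welch} are then equalities, with $J=L-1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:conn}}\label{sec:conn}

From now on, points of $\US d$ are written in plain type. Let $\mu$ be the uniform distribution on $\US d$, and let $\cP$ be a Poisson process with intensity $n\mu$. Conditioning on $|\cP|=n$ gives the original sample and multiplies probabilities by at most $e\sqrt n$. We use two standard facts about a Poisson process $\cP'$ with a finite diffuse intensity $\nu$ \cite[Theorems~4.4 and~20.4]{lp}. The Mecke formula states that, for $f\geq0$,
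\[
\E\sum_{z_1,\dots,z_k\in\cP'\text{ distinct}}f(z_1,\dots,z_k,\cP')=\int\E f(z_1,\dots,z_k,\cP'\cup\{z_1,\dots,z_k\})\,d\nu^k .
\]
The Harris--FKG inequality states that two bounded decreasing functions of $\cP'$ are nonnegatively correlated.

The plan is to join any two points by a long path of short steps. Such a path lies in the nearest neighbor graph unless one of its vertices has too many points nearby. We show that there are $q$ well-separated paths, and that they are very unlikely to be all blocked in this way.

By monotonicity in $q$, we may take $q=\lceil C_0\sqrt{\log n}\,\rceil\leq d$, where $C_0\geq100$ is a numerical constant fixed at the end. All estimates below hold for $n\geq n_0(C_0)$, uniformly in $d\geq q$, and the constants $c$ do not depend on $C_0$. Choosing $C\geq C_0$ large enough makes the hypothesis $n>C\sqrt{\log n}$ imply $n\geq n_0(C_0)$. Set
\[
p=\frac q{100n},\qquad p^*=\frac{q^2}n,\qquad\eps=e^{-q/40}.
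\]
Let $B(u)\subset B^*(u)$ be the sets of the form $\{y\colon|\ip uy|\geq\theta\}$ that have measure $p$ and $p^*$. Below, $\theta$ denotes the level that belongs to $B^*$.

\paragraph*{Step 1: Overlaps.}
The estimate in this step is similar to \cite[Lemma~2.3]{hu}. We claim that $(d-1)\theta^2\geq(q-1)/2$. This is clear if $\theta^2\geq1/2$. Otherwise $w(\theta)\leq2\theta^2$, and \eqref{eq:gauss} together with $p^*\leq Q(\sqrt{\log n})$ gives $(d-1)w(\theta)\geq\log n\geq q$.

Define $\theta_1>\theta$ by $1-\theta_1^2=(1-\theta^2)(1-\theta^2/8)$. Call $u$ and $v$ \emph{close} if $|\ip uv|>\theta_1$. By \eqref{eq:ratio},
\[
2\psi_d(\theta_1)\leq2p^*e^{-(q-1)/32}\leq\eps p .
\]
Suppose that $u,v$ are not close and $y\in B^*(u)\cap B^*(v)$. For one choice of sign,
\[
\frac{\ip y{u\pm v}^2}{\|u\pm v\|_2^2}\geq\frac{2\theta^2}{1+\theta_1}\geq\theta^2\Big(1+\frac{1-\theta_1^2}4\Big)\geq\theta^2\Big(1+\frac{1-\theta^2}8\Big)=\theta_1^2 .
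\]
We conclude that
\begin{equation}\label{eq:overlap}
\mu\{y\colon y\text{ is close to }u\}\leq\eps p,\qquad
\mu(B^*(u)\cap B^*(v))\leq\eps p\ \text{ if $u,v$ are not close.}
\end{equation}

\paragraph*{Step 2: A random walk.}
Consider the walk with symmetric transition density $K(u,v)=p^{-1}1_{\{v\in B(u)\}}$, and write $K^h$ for its $h$-step density. The bounds \eqref{eq:overlap} give two properties.
\begin{itemize}
\item[(W1)] Each step ends close to a given point with probability at most $\eps$.
\item[(W2)] After $h\geq1$ steps from $v$, the walk lies in $B^*(u)$ with probability at most $2\eps$, provided that $h\geq2$ or that $u,v$ are not close.
\end{itemize}
For (W2), distinguish whether the position before the last step is close to $u$. In particular,
\begin{equation}\label{eq:Kh}
K^h(u,v)\leq2\eps/p\quad\text{if $h\geq2$ and $u,v$ are not close.}
\end{equation}

We bound the mixing time by a standard contraction argument; cf.\ \cite{oll}. Given $u,v$, let $\mathbf R$ be a rotation in a plane containing them that maps $u$ to $v$, and let $\mathbf P$ be the projection onto this plane. If $y$ is uniform on $B(u)$, then $\mathbf Ry$ is uniform on $B(v)$, and $\|y-\mathbf Ry\|_2=\|u-v\|_2\|\mathbf Py\|_2$. The variable $\psi_d(|\ip uy|)$ is uniform on $[0,p]$, and by \eqref{eq:ratio} it is at most $(1-\ip uy^2)^{(d-1)/2}$. As $p/2\geq1/n$, we have $1-\ip uy^2\geq n^{-2/(d-1)}$ with probability at least $1/2$. Thus
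\[
\E\|\mathbf Py\|_2^2=1-\frac{d-2}{d-1}\,\E[1-\ip uy^2]\leq1-\delta,\qquad\delta=\tfrac14n^{-2/(d-1)} .
\]
The operator $K$ therefore multiplies Lipschitz constants by at most $\sqrt{1-\delta}$. By the Funk--Hecke formula, the spherical harmonics form an eigenbasis of $K$. They are Lipschitz, so $K$ has $L^2(\mu)$-norm at most $\sqrt{1-\delta}$ on functions of mean zero. Since $\|K(u,\cdot)-1\|_{L^2(\mu)}^2\leq n$, we get $|K^h(u,v)-1|\leq n(1-\delta)^{(h-2)/2}$ for $h\geq2$. Hence
\begin{equation}\label{eq:mix}
\tfrac12\leq K^h(u,v)\leq2\quad\text{for all $u,v$ and all }h\geq T_0=\lceil20n^{2/(d-1)}\log n\rceil .
\end{equation}
Put $T=T_0\lceil2\log n\rceil$. From $d\geq q$ and $\log n\leq q^2/C_0^2$ we obtain
\begin{equation}\label{eq:T}
T\leq e^{q/1000},\qquad\text{and so}\qquad q^2T^2\eps\to0 .
\end{equation}

\paragraph*{Step 3: Starting points.}
Fix $x\neq\pm x'$. Let $\mathcal E$ be the event that $x$ and $x'$ lie in different components of the $q$-nearest neighbor graph of $\cP\cup\{x,x'\}$. We will show that
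\begin{equation}\label{eq:goal}
\PP[\mathcal E]\leq e^{-cq^2}.
\end{equation}
By the Mecke formula, $G(n,d,q)$ is then disconnected with probability at most $en^{5/2}e^{-cq^2}$. This is at most $n^{-4}$ once $cC_0^2\geq7$, which proves the lemma.

Let $D=B^*(x)\cup B^*(x')$. Except with probability $e^{-cq^2}$, each of these two sets contains at least $q$ points of $\cP$, and $D$ contains at most $3q^2$. Given their number, generate the points in $D$ one by one. Call a point \emph{spoiled} if it is close to $x$, to $x'$, or to an earlier point. Each point is spoiled with conditional probability at most $(3q^2+2)\eps p/p^*\leq q\eps$. So more than $q/4$ points are spoiled with probability at most $(3q^3\eps)^{q/4}\leq e^{-cq^2}$.

Condition on a configuration $\cP\cap D$ outside these exceptional events. The rest, $\cP'=\cP\setminus D$, is still a Poisson process. The $q$ nearest neighbors of $x$ and of $x'$ lie in $D$ and are now fixed. Let $Y$ and $Y'$ be the unspoiled points of $\cP$ among them, so that $|Y|,|Y'|\geq q/2$. If $Y\cap Y'\neq\emptyset$, then $\mathcal E$ does not occur. Assume therefore that $Y$ and $Y'$ are disjoint.

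Let $Z_0$ consist of $x$, $x'$, and all unspoiled points of $\cP\cap D$. Call $Z\supseteq Z_0$ an \emph{obstacle set} if $|Z|\leq4q^2T$ and no point of $Y\cup Y'$ is close to another point of $Z$. The set $Z_0$ is an obstacle set.

\paragraph*{Step 4: Admissible paths.}
A \emph{path} is a sequence $\gamma=(z_0,\dots,z_{T+1})$ with $z_0\in Y$, $z_{T+1}\in Y'$, and $z_{i+1}\in B(z_i)$ for all $i$. Its interior is $V(\gamma)=\{z_1,\dots,z_T\}$, and its weight is
\[
\omega(\gamma)=\frac1{n^T|Y||Y'|}\prod_{i=0}^TK(z_i,z_{i+1}).
\]
Let $\Pi$ be the measure on paths with density $\omega$, taken with respect to counting measure for the endpoints and $(n\mu)^T$ for the interior. By \eqref{eq:mix}, its total mass lies in $[1/2,2]$. For an obstacle set $Z$, call $\gamma$ \emph{$Z$-admissible} if
\begin{itemize}
\item[(A1)] no two consecutive vertices are close;
\item[(A2)] $z_j\notin B^*(z_i)$ whenever $i,j\in[T]$ and $j\geq i+2$;
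\item[(A3)] for $i\in[T]$, the set $B^*(z_i)$ contains no point of $Z$, except $z_0$ if $i=1$ and $z_{T+1}$ if $i=T$.
\end{itemize}
The interior vertices of such a path are distinct and lie outside $D\cup Z$. None of them is close to another one or to a point of $Z$.

We claim that the $Z$-admissible paths have $\Pi$-mass at least $1/4$. The conditions exclude $O(q^2T^2)$ events, each specified by at most two times and possibly a point of $Z$. Since $T\geq3T_0$, these times cut $[0,T+1]$ into intervals of which one has length at least $T_0$. Integrate out the vertices inside that interval. By \eqref{eq:mix}, the measure of the remaining initial and final segments is at most twice the law of two independent walks, started uniformly in $Y$ and in $Y'$.

Under that law, an event excluded by (A1) has probability at most $\eps$, by (W1). An event excluded by (A3) has probability at most $2\eps$, by (W2) and the definition of an obstacle set. The same bound holds for (A2) if $z_i$ and $z_j$ lie in the same segment. If they do not, apply (W1) to the event that $z_i$ is close to $z_{T+1}$, and then (W2) to $z_j$; this gives $3\eps$. The claim now follows from \eqref{eq:T}.

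\paragraph*{Step 5: Many paths are present.}
For a fixed obstacle set $Z$, let $H_Z=H_Z(\cP')$ be the total weight of the $Z$-admissible paths with interior in $\cP'$. By the Mecke formula and Step 4, $\E H_Z\geq1/4$. We show that
\begin{equation}\label{eq:lower}
\PP[H_Z<1/8]\leq e^{-cq^2}
\end{equation}
by adapting the proof of Janson's inequality \cite{janson}.

Fix a $Z$-admissible path $\gamma$ with interior $V$, and let $\Gamma_\gamma=H_Z(\cP'\cup V)-H_Z(\cP')$. This is the weight of the admissible paths in $\cP'\cup V$ that use a point of $V$, so it is increasing in $\cP'$. Classify these paths by the distinct points $v_1,\dots,v_j\in V$ that they visit, in order, and by the numbers $h_0,\dots,h_j\geq1$ of steps before, between, and after the visits. These numbers add up to $T+1$. The Mecke formula gives
\begin{equation}\label{eq:Gamma}
\E\Gamma_\gamma\leq\frac1{|Y||Y'|}\sum_{y\in Y,\,y'\in Y'}\ \sum_{j\geq1}\ \sum_{(v_i),(h_i)}n^{-j}K^{h_0}(y,v_1)K^{h_1}(v_1,v_2)\cdots K^{h_j}(v_j,y').
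\end{equation}
Since $\gamma$ is admissible, each $v\in V$ has at most two other points of $V$ in $B(v)$, and exactly one pair $(y,v)\in Y\times V$ has $v\in B(y)$. Put $\kappa=300/q$. By \eqref{eq:Kh} and \eqref{eq:T},
\begin{align*}
\frac1n\sum_{v'\in V\setminus\{v\}}\sum_{h=1}^TK^h(v,v')&\leq\frac{2+2\eps T^2}{np}\leq\kappa\qquad(v\in V),\\
\frac1{n|Y|}\sum_{y\in Y}\sum_{v\in V}\sum_{h=1}^TK^h(y,v)&\leq\frac{2/q+2\eps T^2}{np}\leq\frac\kappa q .
\end{align*}
The second bound also holds for $Y'$. Thus the chains of $a\geq1$ factors $n^{-1}K^h$ that start in $Y$ and run through distinct points of $V$ sum to at most $\kappa^a/q$, after averaging over the starting point. The same is true for $Y'$. Summed over $a\geq1$, this is at most $2\kappa/q$.

Consider first the terms of \eqref{eq:Gamma} in which some $h_i\geq T_0$. Bound that factor by $2$, and note that $h_i$ is determined by the other lengths. What remains is a chain from $Y$ and a chain from $Y'$, not both empty. These terms contribute at most $2[(1+2\kappa/q)^2-1]\leq10\kappa/q$. In all other terms, $j\geq\lceil2\log n\rceil$. Bounding the last factor by $1/p\leq n$ shows that they contribute at most $n\sum_{j\geq2\log n}\kappa^j\leq2/n$. Altogether,
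\[
\E\Gamma_\gamma\leq\Delta=4000/q^2 .
\]

Let $\Psi(s)=\E e^{-sH_Z}$ for $s\geq0$. The Mecke formula, the Harris--FKG inequality, and Jensen's inequality give, in this order,
\[
-\Psi'(s)=\int\E\big[e^{-sH_Z}e^{-s\Gamma_\gamma}\big]\,\Pi(d\gamma)\geq\Psi(s)\int\E\big[e^{-s\Gamma_\gamma}\big]\,\Pi(d\gamma)\geq\tfrac14\Psi(s)e^{-s\Delta},
\]
where the integrals are over $Z$-admissible paths. Hence $\log\Psi(1/\Delta)\leq-(1-e^{-1})/(4\Delta)$. By Markov's inequality, $\PP[H_Z<1/8]\leq e^{1/(8\Delta)}\Psi(1/\Delta)\leq e^{-0.03/\Delta}$. This proves \eqref{eq:lower}.

\paragraph*{Step 6: Some path lies in the graph.}
Call a sequence of paths $(\gamma_1,\dots,\gamma_j)$, $j\leq q$, admissible if each $\gamma_i$ is $Z_{i-1}$-admissible, where $Z_i=Z_{i-1}\cup V(\gamma_i)$. Every $Z_i$ is then an obstacle set. Define
\[
b_j=\E\Big[1_{\mathcal E}\sum\omega(\gamma_1)\cdots\omega(\gamma_j)\Big],
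\]
where the sum is over admissible sequences with interiors in $\cP'$. Thus $b_0=\PP[\mathcal E]$, and $b_{j+1}$ arises from $b_j$ by inserting the factor $H_{Z_j}$ into the sum. A $Z_j$-admissible path has no interior vertex in $Z_j$, so adding the interiors of $\gamma_1,\dots,\gamma_j$ to $\cP'$ does not change $H_{Z_j}$. By the Mecke formula and \eqref{eq:lower}, the sequences with $H_{Z_j}<1/8$ contribute at most $2^je^{-cq^2}$ to $b_j$. Therefore $b_j\leq8b_{j+1}+2^je^{-cq^2}$, and
\begin{equation}\label{eq:iterate}
\PP[\mathcal E]\leq8^qb_q+16^qe^{-cq^2}.
\end{equation}

By the Mecke formula again, $b_q$ is at most $2^q$ times the supremum, over fixed admissible $(\gamma_1,\dots,\gamma_q)$, of the probability that $\mathcal E$ occurs after their interiors are added to $\cP'$. Let $z$ be an interior vertex of one of these paths. Apart from $z$, the set $B(z)$ contains the two path neighbors of $z$, no other point of $Z_q$, at most $q/4$ spoiled points, and some points of $\cP'$. Call $z$ \emph{crowded} if $|B(z)\cap\cP'|\geq q/2$. If $z$ is not crowded, then $B(z)$ contains at most $q$ other points, so both path neighbors are among the $q$ nearest neighbors of $z$. A path without a crowded vertex thus connects $x$ to $x'$ in the graph. Hence $\mathcal E$ requires a crowded vertex on each of the $q$ paths.

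There are $T^q$ ways to choose one interior vertex from each path. No two of the chosen vertices are close. By \eqref{eq:overlap}, the region covered by at least two of their sets $B(z)$ has intensity at most $q^3\eps$. The union of these sets has intensity at most $q^2/100$. If all chosen vertices are crowded, then the first region contains at least $q/4$ points of $\cP'$, or the union contains at least $q^2/4$. Poisson tail bounds and \eqref{eq:T} give
\[
b_q\leq(2T)^q\Big[(q^3\eps)^{q/4}+(e/25)^{q^2/4}\Big]\leq e^{-q^2/200}.
\]
Together with \eqref{eq:iterate}, this proves \eqref{eq:goal}. \qed

\subsection{Proof of Lemma~\ref{lem:disc}}\label{sec:disc}

As in the planar lower bounds of \cite{bbsw}, we look for a tight group of points surrounded by empty space. Here we have to track the dependence on $d$. Let $V(r)$ be the $\mu$-measure of a ball of radius $r\leq\pi/2$ in the pseudo-distance. It is proportional to $\int_0^r\sin^{d-2}s\,ds$. So $V$ is convex, and $V(\lambda r)\leq\lambda^{d-1}V(r)$ for $\lambda\geq1$. Define $r<R$ by $nV(r)=32d$ and $nV(R)=n^{1/4}$. Since $V(R)\geq(2R/\pi)^{d-1}$, we have $R\to0$ uniformly in $d$.

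Call $u\in\US d$ \emph{good} if there is a set $\mathcal C$ of $d+1$ points of $\cP$ within distance $r/100$ of $u$ such that
\begin{itemize}
\item[(G1)] no other point of $\cP$ is within distance $r$ of $\mathcal C$;
\item[(G2)] every $y\in\cP$ at a distance $s\in(r,R]$ from $\mathcal C$ has at least $d$ other points of $\cP$ at distance less than $s$.
\end{itemize}
There is at most one such $\mathcal C$, and the event depends only on the points within distance $3R$ of $u$.

Fix $d+1$ locations $\mathcal C$ within distance $r/100$ of $u$, and add them to $\cP$. Then (G1) has probability at least $e^{-32d(d+1)}$. Conditioning on it only removes the process from a region within distance $1.01r$ of $u$. Let $y$ be at distance $s\in(r,R]$ from $\mathcal C$, and hence at distance at least $0.99s$ from $u$. Consider the points $v$ whose distance from $y$ lies in $[s/2,s)$ and for which the angle at $y$ between $u$ and $v$ is at least $\pi/2$. They have measure $(V(s)-V(s/2))/2\geq V(s)/4$. For small $s$ we have $\cos(0.99s)\cos(s/2)<\cos(1.01s)$, so by the spherical law of cosines these points are farther than $1.01s$ from $u$. The conditioning does not affect them.

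A Poisson variable with mean $\nu$ is less than $d$ with probability at most $2^de^{-\nu/2}$. Hence $y$ violates (G2) with conditional probability at most $2^de^{-nV(s)/8}$. Summing over the possible nearest points in $\mathcal C$, we bound the expected number of violations by
\[
(d+1)\int_{32d}^\infty2^de^{-v/8}\,dv=8(d+1)2^de^{-4d}\leq\tfrac12 .
\]
The Mecke formula and $nV(r/100)\geq32d\cdot100^{1-d}$ now give
\[
\PP[u\text{ is good}]\geq\frac{(nV(r/100))^{d+1}}{2\,(d+1)!}\,e^{-32d(d+1)}\geq\tfrac12\,100^{-d^2}e^{-48d^2}\geq\tfrac12\,n^{-53/121}.
\]

A maximal $6R$-separated set has at least $1/V(6R)\geq6^{-d}n^{3/4}$ elements, and they are good independently. For large $n$, none of them is good with probability at most $\exp(-n^{1/4})$. Moreover, except with probability $n2^d\exp(-n^{1/4}/2)$, every point of $\cP$ has at least $d$ others within distance $R$. Both bounds remain $o(1)$ after conditioning on $|\cP|=n$.

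Outside these events, take the set $\mathcal C$ of a good $u$. By (G1), the $d$ nearest neighbors of each of its points lie in $\mathcal C$. No other point has one of its $d$ nearest neighbors in $\mathcal C$: this follows from (G2) at distances up to $R$, and from the second event at larger distances. So $G(n,d,d)$ is disconnected. \qed

\section{Numerical values of the threshold}

The table lists $\alpha^*(L,\rho)$ to two decimals. The entries solve $\phi_\rho(\alpha)=g_L(\alpha)$ and lie in the range where Theorem~\ref{thm:sharp}(c) gives $g_L$ exactly. They are evaluations of this formula, not simulations.

\begin{center}
\begin{tabular}{c|ccc}
 & $\rho=2$ & $\rho=6$ & $\rho=20$\\ \hline
$L=2$ & 0.64 & 0.76 & 0.82\\
$L=8$ & 0.47 & 0.63 & 0.71
\end{tabular}
\end{center}

For comparison, the guarantee of \cite{hab} requires $\rho\geq6$, and its affinity bound $1/(15\log N)$ is below $0.01$ for all $N\geq1000$.

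\end{document}
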